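# Sample Size at the Malicious Noise Limit: Exact Asymptotics and Three Power Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized hypotheses can attain accuracy $\epsilon$ under malicious noise of any rate $\eta=2\epsilon/(1+2\epsilon)-\Delta$ with $\Delta>0$. Cesa-Bianchi, Dichterman, Fischer, Shamir and Simon showed that a class of VC dimension $d$ then requires order $d\epsilon/\Delta^2$ examples if the adversary sees the whole sample in advance. They asked whether this remains true for the sequential adversary of Kearns and Li. We show that it does not, and we find the exact leading term. For every nontrivial class of finite VC dimension, the sample size as $\Delta\to0$ is
$$(1+o(1))\,\frac{4\epsilon\,z_\delta^2}{(1+2\epsilon)^3\Delta^2},$$
where $z_\delta$ is the upper $\delta$-quantile of the standard normal distribution. Thus, to first order, learning any such class costs the same as distinguishing two concepts. If only the expected error must be below $\epsilon$, the quadratic law itself fails for every class. For unions of intervals, the strong, sequential and nonadaptive adversaries then require $\Delta^{-2}$, $\Delta^{-3/2}$ and $\Delta^{-1}$ examples, respectively, and all three orders are tight up to logarithmic factors.

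Categories and Subject Descriptors: I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Theory

Additional Key Words and Phrases: Malicious noise, randomized hypotheses, sample complexity, adaptivity

## 1. *Introduction*

In the malicious noise model [Valiant 1985; Kearns and Li 1993], examples arrive one at a time, and with probability $\eta$ an adversary supplies the next one. Cesa-Bianchi et al. [1999] studied how many examples are needed when $\eta$ is within $\Delta$ of the largest rate compatible with accuracy $\epsilon$. For randomized hypotheses this rate is $2\epsilon/(1+2\epsilon)$. They proved a lower bound of order $d\epsilon/\Delta^2$ for all classes of VC dimension $d\ge3$, and matched it up to logarithmic factors for powersets and unions of intervals.

They left two questions about randomized hypotheses. The first was whether the limiting rate can be approached for every VC class. Blanc [2026] showed that it can, with $O(d/\alpha^2)$ examples for excess error $\alpha$. The second concerns the adversary. Their lower bound uses a *strong* adversary, which inspects all clean examples before writing any noisy one. They asked whether the original sequential adversary, which they call the *KL-adversary*, is enough. They also defined a still weaker *nonadaptive* adversary.

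General simulations show that adaptive and oblivious adversaries are equivalent up to a polynomial increase in sample size [Blanc and Valiant 2024], while Gaussian mean testing separates them polynomially [Canonne et al. 2023]. Neither result determines the sample size for learning near the noise limit.

We begin with the KL-adversary, and answer the second question in the negative. As $\Delta\to0$, the VC dimension disappears from the leading term of the sample size. Even the leading constant is the same for every nontrivial class (Theorem 3.6). The algorithm attaining it does not know $\eta$, and it is efficient given an oracle for minimizing weighted disagreements. It uses the order in which the examples arrive, which is available to the learner in the model of Kearns and Li.

Behind this result is the fact that the excess error of our algorithm is at most a martingale average plus a term of lower order. Its *expected* excess error on $m$ examples is therefore $O(m^{-(d+1)/(2d+1)})$ (Theorem 3.3). For every fixed class this improves on the rate $m^{-1/2}$ of Blanc [2026]. For unions of intervals the rate is $m^{-2/3}$, and we prove that this exponent is optimal (Theorem 3.2).

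In the second part we consider the nonadaptive adversary, against which the rate improves again. Up to logarithmic factors, the expected excess error is at most the combinatorial discrepancy of the class divided by $m$ (Theorem 4.2). A lower bound (Theorem 4.6) shows that this is tight for Euclidean balls in every dimension $q\ge2$. Together these results give three different power laws for one class, one for each adversary (Theorem 5.1).

Several ingredients come from earlier work. The linear loss (2), the sign condition on the link function $g$, and the use of a fixed point in the convex hull of the class are due to Blanc [2026]. Our passage to midpoints resembles the star method of Audibert [2007]. Section 4 uses the rule of Widrow and Hoff [1960], analyzed in the manner of the self-balancing walk of Alweiss et al. [2021], and the moment matching method of Lepski et al. [1999].

## 2. *Definitions and Notation*

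A *concept* is a function $c:X\to\{-1,1\}$. Throughout, $\mathcal C$ is a class of concepts of finite VC dimension $d$, subject to the usual measurability conditions. It is *nontrivial* if two of its concepts agree at one point and differ at another. We write $\mathcal I_j$ for the class of unions of at most $j$ intervals on the line.

A randomized hypothesis, or *coin rule*, is a function $h:X\to[-1,1]$. It predicts $1$ at $x$ with probability $(1+h(x))/2$. Its error for target $c$ and distribution $D$ is $\mathrm{err}(h)=\int\frac12(1-hc)\,dD$.

The learner receives a sequence $(x_1,y_1),\dots,(x_m,y_m)$. Each position is independently *noisy* with probability $\eta$ and *clean* otherwise. Clean examples are independent draws from $D_c$, the law of $(x,c(x))$ for $x\sim D$. Noisy examples are written by a possibly randomized adversary who knows $c$, $D$ and the learner.

- The *strong adversary* first sees the entire sequence.
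- The *KL-adversary* writes each example knowing only the past. Any process in which the conditional law of each example, given the earlier ones, dominates $(1-\eta)D_c$ can be produced in this way.
- The *nonadaptive adversary* applies a fixed, possibly random, replacement rule. The examples are then independent with a common law $P\ge(1-\eta)D_c$, and any such $P$ is possible.

The *excess* of a coin rule is
$$\mathcal E(h)=(1-\eta)\,\mathrm{err}(h)-\eta/2 .$$
Let $0<\epsilon<1/2$, $\eta_{\rm rand}=2\epsilon/(1+2\epsilon)$ and $\eta=\eta_{\rm rand}-\Delta$. Then
$$\mathrm{err}(h)<\epsilon\iff \mathcal E(h)<(1+2\epsilon)\Delta/2. \tag{1}$$

The *PAC sample size* is the least $m$ for which some learner guarantees $\Pr\{\mathrm{err}(h)<\epsilon\}\ge1-\delta$ for all targets, distributions and adversaries of the given type. The *sample size on average* is defined by the requirement $\mathbf E\,\mathrm{err}(h)<\epsilon$ instead. This requirement bounds the overall probability of a mistake on a fresh instance. We denote the minimax value of $\mathbf E\,\mathcal E(h)$ by $\mathcal R_{\rm S}(m)$, $\mathcal R_{\rm KL}(m)$ or $\mathcal R_{\rm NA}(m)$, according to the adversary. These quantities are nonincreasing in $m$.

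In asymptotic statements $\mathcal C$, $\epsilon$ and $\delta$ are fixed, and $\eta$ stays in a compact subinterval of $(0,1/2)$. Implied constants may depend on these choices. A tilde hides polylogarithmic factors.

We use the loss
$$\ell(a,h,y)=\tfrac14\bigl(2ay-h(a+y)\bigr). \tag{2}$$
It equals $(1-hy)/2$ if $a=y$, and $-1/2$ if $a=-y$. It is affine in $a$, with slope $(2y-h)/4$.

Let $\mathcal A$ be the convex hull of $\mathcal C$. We say that $\mathcal C$ has *hull exponent* $p\in(0,2)$ if, uniformly over probability measures $Q$, the set $\mathcal A$ has $u$-covers in $L_2(Q)$ of size $\exp(O(u^{-p}))$.

FACT 2.1 [van der Vaart and Wellner 1996, Corollary 2.6.12 and Theorem 2.7.5]. *A class of VC dimension $d\ge1$ has hull exponent $2d/(d+1)$. The class $\mathcal I_j$ has hull exponent $1$.*

The second statement follows from the entropy bound for monotone functions, since the convex hull of $\mathcal I_j$ consists of differences of two uniformly bounded monotone functions.

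## 3. *Malicious Noise and the KL-Adversary*

Subsection 3.1 proves two lower bounds. Subsections 3.2 and 3.3 show that one algorithm matches both. Let $\Phi$ be the standard normal distribution function. For $0<\delta<1/2$ put
$$z_\delta=\Phi^{-1}(1-\delta),\qquad m^*=\frac{2\eta_{\rm rand}\,z_\delta^2}{(1+2\epsilon)^2\Delta^2}=\frac{4\epsilon\,z_\delta^2}{(1+2\epsilon)^3\Delta^2}.$$

### 3.1. Lower Bounds on the Sample Size

The first bound is the two-point argument of Kearns and Li [1993] and Cesa-Bianchi et al. [1999], with the constant retained.

PROPOSITION 3.1. *For every nontrivial class, the PAC sample size against the nonadaptive adversary is at least $(1-o(1))m^*$.*

PROOF. Take two concepts that agree at $x_0$ and differ at $x_1$. Let $D(x_1)=2\epsilon$ and $D(x_0)=1-2\epsilon$. The adversary always shows $x_1$ with the false label. The errors of any coin rule for the two targets sum to at least $2\epsilon$. A PAC learner therefore identifies the target with probability at least $1-\delta$.

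The Bayes test takes the majority label of $x_1$. Each example contributes to the difference between the true and false counts with mean $(1+2\epsilon)\Delta$ and variance $2\eta_{\rm rand}+o(1)$. Fix $0<\beta<1$. By the central limit theorem, the error of the test on $\lfloor(1-\beta)m^*\rfloor$ examples tends to $1-\Phi(\sqrt{1-\beta}\,z_\delta)>\delta$. □

The next bound uses adaptivity. The domain consists of pairs of points. The target splits one pair and is constant on each of the others. The data from a pair give evidence about how it is oriented, should it be the split one. In the unsplit pairs, the adversary makes the same data reveal an imbalance of $D$ that favors the opposite prediction. The two effects cancel exactly.

THEOREM 3.2. *For $\mathcal I_j$ with $j\ge2$, we have $\mathcal R_{\rm KL}(m)=\Omega\bigl((m\ln m)^{-2/3}\bigr)$.*

PROOF. Put
$$k=\lceil30(m\ln m)^{1/3}\rceil,\qquad \rho=\frac{20}k,\qquad \beta=\frac{1+\rho/12}{k-1},\qquad \eta'=\frac{\eta}{1-\rho/(12k)} .$$
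For large $m$ we have $\beta\le\rho/16$, $\rho\le1/4$ and $\eta'<1/2$.

Take distinct points $x_{i,s}$, for $1\le i\le k$ and $s=\pm1$, and a point $x_0$ to their right. Draw an index $J\in\{1,\dots,k\}$ and signs $\xi,\zeta,\chi_1,\dots,\chi_k$, independently and uniformly. The target is
$$c(x_0)=-1,\qquad c(x_{J,s})=\zeta s,\qquad c(x_{i,s})=\xi\quad(i\ne J).$$
Two intervals suffice to realize it. The measure $(1-\eta)D$ gives these points the respective masses
$$1-2\eta',\qquad \frac{\eta'}{2k}\Bigl(1+\frac\rho{12}\Bigr),\qquad \frac{\eta'}{2k}(1+\beta s\chi_i).$$
The total is indeed $1-\eta$.

We now define an ideal process. Independently at each step, the example is $(x_0,-1)$ with probability $1-2\eta'$, and falls in each pair with probability $2\eta'/k$. An example $(x_{i,s},y)$ is called an *outcome* $(s,y)$ of pair $i$. Each pair carries two numbers $u^+,u^-$, initially zero. An outcome $(s,y)$ updates them simultaneously by
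$$u^y\leftarrow u^y+\frac{\beta s\,(1-(u^y)^2)}{1+\beta su^y},\qquad u^{-y}\leftarrow u^{-y}+\frac{\rho s\,(1-(u^{-y})^2)}{1+\beta su^y}. \tag{3}$$

In a pair $i\ne J$, the outcomes $(s,\xi)$ and $(s,-\xi)$ have the respective conditional probabilities
$$\tfrac14(1+\beta s\chi_i),\qquad \tfrac14\bigl(1+\beta su^{-\xi}+\rho s(\chi_i-u^\xi)\bigr).$$
By Bayes' rule and induction, $u^\xi$ is the conditional mean of $\chi_i$ given $\xi$ and the history of the pair. After averaging over $\chi_i$, the next outcome is $(s,y)$ with probability $(1+\beta su^y)/4$, *for either value of $\xi$*. Call the resulting law of histories $R$. Under $R$, the quantities $u^+$, $u^-$ and $v=(u^--u^+)/2$ are martingales in $(-1,1)$.

In pair $J$, let the history have density $1+\zeta v$ with respect to $R$. As long as $|u^\pm|\le1/2$, equation (3) shows that an outcome $(s,y)$ moves $v$ in the direction $sy$ by at least
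$$\frac{3\rho/4-\beta}{2(1+\beta)}\ge\frac\rho4 .$$
Each correctly labeled outcome $(s,\zeta s)$ then has conditional probability at least
$$\tfrac14(1-\beta)(1+\rho/6)\ge\tfrac14(1+\rho/12).$$
So the conditional law of the next example dominates $(1-\eta)D_c$ until $u^+$ or $u^-$ of pair $J$ leaves $[-1/2,1/2]$.

This exit has probability $O(1/m)$. Indeed, pair $J$ receives at most $2m/k$ examples except with probability $e^{-m/(3k)}$. The increments in (3) are at most $2\rho$, and the density is at most $2$. Azuma's maximal inequality therefore bounds the remaining probability by $8\exp(-k/(64m\rho^2))\le8/m$. Hence a KL-adversary can produce the ideal process up to total variation distance $O(1/m)$.

In the ideal process, averaging over $\zeta$ shows that $(J,\xi)$ is independent of the sample. Given the sample and $J=i$, the mean of $\zeta$ is the final value $v_i$ of $v$ in pair $i$. Given the sample and $J\ne i$, the mean of $\xi\chi_i$ is $-v_i$. The conditional mean of $(1-\eta)D(x_{i,s})\,c(x_{i,s})$ is therefore
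$$\frac{\eta'}{2k}\left(\frac{1+\rho/12}{k}-\frac{(k-1)\beta}{k}\right)s\,v_i=0 .$$
Thus every learner errs, in expectation, on half of the clean mass of the pairs. That mass is $\eta'(1+\rho/(12k))\ge\eta(1+\rho/(6k))$. It follows that
$$\mathbf E\,\mathcal E(h)\ge\frac{\eta\rho}{12k}-O(1/m)=\Omega(k^{-2}).\qquad\square$$

### 3.2. A General Upper Bound

We use the link function
$$g(u)=\frac{u}{1+|u|}+\frac{u}{1+u^2},\qquad -1\le u\le1,$$
and an antiderivative $G$ of $g$. The function $g$ is odd, $g(1)=1$, and $1/4\le g'\le2$. Moreover,
$$-4\,\ell(u,g(u),1)=\frac{u(u-|u|)}{1+|u|}+\frac{u^2(1-u)}{1+u^2}.$$
By symmetry, for $y=\pm1$,
$$\ell(u,g(u),y)\le0,\quad\text{with equality exactly when }u\in\{0,y\}. \tag{4}$$

Let $L=\lfloor\log_2m\rfloor$ and $m_i=\lfloor2^{i-L}m\rfloor$. For $0\le i\le L$, *block* $i$ consists of the positions $m_{i-1}<t\le m_i$. Write $T_i$ for its size and put $\omega_i=T_i/m$. Note that $\omega_{i+1}\le3\omega_i$. We write $\langle\cdot\rangle_i$ for the average over the examples $(x,y)$ of block $i$. The algorithm appears in Figure 1.

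> **Input:** The examples, in order of arrival.
>
> **Phase 1.** For each $i$, using block $i$ only, choose $\mu_i\in\mathcal A$ minimizing $\langle G(\mu)-2y\mu\rangle_i$.
>
> **Phase 2.** Choose $a\in\mathcal A$ minimizing $\sum_i\omega_i\bigl\langle 2G\bigl(\tfrac{a+\mu_i}2\bigr)-2ya\bigr\rangle_i$. Put $b_i=(a+\mu_i)/2$.
>
> **Output:** The coin rule $h=\frac12\sum_i\omega_i\bigl(g(b_i)+g(\mu_i)\bigr)$.

FIG. 1. Algorithm MID-RULE.

THEOREM 3.3. *Let $\mathcal C$ have hull exponent $p$. Against every KL-adversary, MID-RULE satisfies*
$$\mathbf E\,\mathcal E(h)\le O\bigl(m^{-2/(2+p)}\bigr).$$
*The bound is $O(m^{-(d+1)/(2d+1)})$ for every class of VC dimension $d\ge1$, and $O(m^{-2/3})$ for $\mathcal I_j$.*

The idea is as follows. The rule $g(\mu_{i-1})$ is determined before block $i$ begins, so its sampling error on that block has mean zero. The rules $g(b_i)$ and $g(\mu_i)$ have nearly the same sampling error, unless they are far from $g(\mu_{i-1})$. If they are far from it, the use of midpoints lowers the empirical loss by enough to pay for the difference.

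PROOF. Write $\ell_i(a',f)=\langle\ell(a'(x),f(x),y)\rangle_i$ and $\nu_i=\langle(a-\mu_i)^2\rangle_i$.

CLAIM 3.4. *For every sample and every $c\in\mathcal C$,*
$$\ell_i(c,g(\mu_i))\le\ell_i(\mu_i,g(\mu_i))\le0,\qquad \sum_i\omega_i\ell_i(c,g(b_i))\le-\frac1{64}\sum_i\omega_i\nu_i .$$

PROOF (OF THE CLAIM). The first-order conditions of the two phases say that, for all $a'\in\mathcal A$,
$$\bigl\langle(a'-\mu_i)(2y-g(\mu_i))\bigr\rangle_i\le0,\qquad \sum_i\omega_i\bigl\langle(a'-a)(2y-g(b_i))\bigr\rangle_i\le0. \tag{5}$$
The first condition with $a'=c$, together with (4), gives the first assertion. By the second condition, it suffices to prove the second assertion with $a$ in place of $c$. Using (4), then the first condition with $a'=a$, and then $g'\ge1/4$, we get
$$\begin{aligned}\ell_i(a,g(b_i))&=\ell_i(b_i,g(b_i))+\tfrac18\bigl\langle(a-\mu_i)(2y-g(b_i))\bigr\rangle_i\\&\le-\tfrac18\bigl\langle(a-\mu_i)(g(b_i)-g(\mu_i))\bigr\rangle_i\le-\nu_i/64 .\qquad\square\end{aligned}$$

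From now on $c$ is the target. For a coin rule $f$, let $Y_t(f)=(1-f(x_t)y_t)/2$ if position $t$ is clean, and $Y_t(f)=-1/2$ otherwise. Let $\mathcal E_i(f)$ be the average of $Y_t(f)$ over block $i$, and put $\mathrm{dev}_i(f)=\mathcal E(f)-\mathcal E_i(f)$. By (2), $\mathcal E_i(f)\le\ell_i(c,f)$. In particular,
$$\sigma_i:=-\mathcal E_i(g(\mu_i))\ge-\ell_i(\mu_i,g(\mu_i))\ge0 . \tag{6}$$

Let $\mu_{-1}$ be a fixed concept, and put $f_t=g(\mu_{i-1})$ for $t$ in block $i$. Define
$$\sigma=\sum_i\omega_i\sigma_i,\qquad M=\sum_{t=1}^m\bigl(\mathcal E(f_t)-Y_t(f_t)\bigr)=m\sum_i\omega_i\,\mathrm{dev}_i(g(\mu_{i-1})).$$
Given the past, $f_t$ is fixed and $Y_t(f_t)$ has mean $\mathcal E(f_t)$. Hence $M$ is a sum of bounded martingale differences. This is the only place where we need the adversary to be sequential.

CLAIM 3.5. *With probability $1-O(1/m)$,*
$$\mathcal E(h)\le\frac Mm-\frac\sigma2+O\bigl(m^{-2/(2+p)}\bigr). \tag{7}$$

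PROOF (OF THE CLAIM). Replace every noisy example by a blank symbol. The resulting sequence is independent and identically distributed. Apply Lemma A.1, on each block, to the functions $c\,(g(a')-g(a''))/2$ and $(a'-a'')^2$ with $a',a''\in\mathcal A$, extended by zero to the blank symbol. Both families are Lipschitz images of $\mathcal A\times\mathcal A$, so they have the required covers.

Put $\|f\|^2=(1-\eta)\int f^2dD$ and $\theta=2^{-11}$. With probability $1-O(1/m)$, for all $i$, $a'$ and $a''$,
$$\mathrm{dev}_i(g(a'))\le\mathrm{dev}_i(g(a''))+\theta\|a'-a''\|^2+R_i, \tag{8}$$
$$\|a'-a''\|^2\le2\langle(a'-a'')^2\rangle_i+R_i, \tag{9}$$
where $R_i=O\bigl(T_i^{-2/(2+p)}+(\ln m)/T_i\bigr)$. In (9), including the noisy examples only increases the right-hand side.

For $i\ge1$, both $\|b_i-\mu_{i-1}\|^2$ and $\|\mu_i-\mu_{i-1}\|^2$ are at most
$$2\|a-\mu_i\|^2+2\|a-\mu_{i-1}\|^2\le4\nu_i+4\nu_{i-1}+2R_i+2R_{i-1}.$$
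Apply (8) with $a'\in\{b_i,\mu_i\}$ and $a''=\mu_{i-1}$. Since $\mathcal E$ is affine and block $0$ has weight $1/m$, Claim 3.4 gives
$$\mathcal E(h)\le\frac Mm-\frac\sigma2+\Bigl(16\theta-\frac1{128}\Bigr)\sum_i\omega_i\nu_i+O\Bigl(\frac1m+\sum_i\omega_iR_i\Bigr).$$
The coefficient $16\theta-1/128$ is zero. The block sizes grow geometrically, so the last term is $O(m^{-2/(2+p)})$. □

We have $\mathbf EM=0$ and $\sigma\ge0$, and both $M/m$ and $\mathcal E(h)$ are bounded. Taking expectations in (7) proves the theorem. The special cases follow from Fact 2.1. □

### 3.3. The Exact Sample Size

THEOREM 3.6. *Let $\mathcal C$ be any nontrivial class of finite VC dimension, and let $0<\epsilon,\delta<1/2$. As $\Delta\to0$, the PAC sample size against the KL-adversary is*
$$(1+o(1))\,\frac{4\epsilon\,z_\delta^2}{(1+2\epsilon)^3\Delta^2}.$$
*The same formula holds for the nonadaptive adversary. In both cases it is attained by MID-RULE.*

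PROOF. Proposition 3.1 gives the lower bound. For the upper bound, fix $\beta_0>0$ and let $m=\lceil(1+\beta_0)m^*\rceil$. Consider any sequence of targets, distributions and KL-adversaries with $\Delta\to0$.

The remainder in (7) is $o(m^{-1/2})$ because $p<2$. Also $\mathbf EM^2=O(m)$. Hence the probability that both $\sigma>m^{-1/4}$ and $\mathcal E(h)>0$ tends to zero. It remains to treat the event $A=\{\sigma\le m^{-1/4}\}$. We show that on $A$ the variance of $M$ is asymptotically the same as in the two-point problem.

Put $e_i=(1-c\,g(\mu_i))/2$ and $E_i=\mathcal E(g(\mu_i))$, so that $(1-\eta)\int e_i\,dD=\eta/2+E_i$. An increment of $M$ in block $i+1$ has conditional variance
$$(1-\eta)\!\int e_i^2\,dD+\frac\eta4-E_i^2=\frac\eta2+\frac{E_i}2-E_i^2+(1-\eta)\!\int\Bigl(e_i^2-\frac{e_i}2\Bigr)dD. \tag{10}$$

Fix $\beta>0$. For $e=(1-yg(u))/2$, the quantity $e^2-e/2$ vanishes when $u\in\{0,y\}$. By (4) and compactness, there is a constant $C_\beta$ such that
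$$|e^2-e/2|\le\beta-C_\beta\,\ell(u,g(u),y)\quad\text{for all }u\in[-1,1],\ y=\pm1 .$$
By (6), the sum of $|e_i^2-e_i/2|$ over the clean examples of block $i$ is therefore at most $T_i(\beta+C_\beta\sigma_i)$.

Now apply Lemma A.1, with $\theta$ small, to these functions and to the functions $Y(g(a'))$, $a'\in\mathcal A$. With probability tending to one, every block with $T_i\ge\sqrt m$ satisfies
$$|E_i|\le\sigma_i+\beta,\qquad (1-\eta)\int|e_i^2-e_i/2|\,dD\le2\beta+C_\beta\sigma_i .$$
The smaller blocks affect only $O(\sqrt m)$ increments. If $V$ is the sum of all conditional variances of $M$, then (10) gives
$$|V/m-\eta/2|\le O\bigl(\beta+(1+C_\beta)\sigma+m^{-1/2}\bigr).$$
Since $\beta$ was arbitrary, $(V/m-\eta_{\rm rand}/2)\,\mathbf 1_A\to0$ in probability.

The threshold in (1) equals $z_\delta\sqrt{\eta_{\rm rand}/(2m^*)}$. By (7) and Lemma A.2,
$$\limsup\,\Pr\{\mathrm{err}(h)\ge\epsilon\}\le1-\Phi\bigl(\sqrt{1+\beta_0}\;z_\delta\bigr)<\delta .$$
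The sequence and $\beta_0$ were arbitrary, so the theorem follows. □

REMARK 3.7. It suffices to satisfy (5) up to an additive $1/m$, which changes the estimates by $O(1/m)$. Both phases minimize convex functions of bounded curvature. The Frank–Wolfe method reaches this accuracy in $O(m)$ linear optimizations over $\mathcal C$ per problem [Jaggi 2013]. Each of these is a weighted minimum disagreement problem. For $\mathcal I_j$, dynamic programming thus gives a polynomial-time algorithm.

## 4. *Malicious Noise and the Nonadaptive Adversary*

Let $\gamma(n)$ be the least $\gamma$ such that, for any $n$ points, one can write $c(x_i)=\langle u_c,v_i\rangle$ for all $c\in\mathcal C$, with Euclidean norms $\|u_c\|\le\gamma$ and $\|v_i\|\le1$. Let $\Lambda(n)$ be the largest value of $|\det B|^{1/k}$ over $k\times k$ matrices $B=(c_i(x_j))$ with $c_i\in\mathcal C$ and $k\le n$. The *discrepancy* of $\mathcal C$ is
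$$\mathrm{disc}(n)=\max_{|S|\le n}\ \min_{\chi:S\to\{\pm1\}}\ \max_{c\in\mathcal C}\ \Bigl|\sum_{x\in S,\ c(x)=1}\chi(x)\Bigr| .$$

FACT 4.1.

(a) [Matoušek et al. 2014]. *We have $\Lambda(n)\le\gamma(n)=O(\Lambda(n)\log n)$ and $\gamma(n)=\tilde\Theta(1+\mathrm{disc}(n))$.*

(b) [See Matoušek 1999]. *The discrepancy is $\tilde O(n^{1/2-1/(2d)})$ for classes of VC dimension $d\ge1$. It is polylogarithmic for $\mathcal I_j$ and for axis-parallel boxes. It is $\tilde\Theta(n^{1/2-1/(2q)})$ for halfspaces and for balls in $\mathbb R^q$, $q\ge2$.*

### 4.1. A General Upper Bound

THEOREM 4.2. *For every class of VC dimension $d\ge1$,*
$$\mathcal R_{\rm NA}(m)\le O\Bigl(\frac{d\,\gamma(m)\ln^2m}{m}\Bigr).$$

We need two lemmas. The first passes from a finite set of points to a distribution, and is proved in the Appendix.

LEMMA 4.3. *Let $\mathcal F\subseteq\mathcal C$ be finite, let $Q$ be a distribution on a finite domain, and let $T\ge1$ be an integer. There are vectors $v_x$ with $\|v_x\|\le1$, and vectors $u_f$, such that for all $f\in\mathcal F$,*
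$$\|u_f\|^2+T\,\mathbf E_{x\sim Q}\bigl(f(x)-\langle u_f,v_x\rangle\bigr)^2\le9\gamma(T)^2 .$$

The second lemma concerns the Widrow–Hoff rule. Given vectors $v_1,\dots,v_T$ with $\|v_j\|^2\le\alpha\le1$, and $r\in\mathbb R^T$, put
$$w_1=0,\qquad Z_j=\langle w_j,v_j\rangle,\qquad w_{j+1}=w_j+(r_j-Z_j)v_j. \tag{11}$$
Then $Z=Sr$ for a strictly lower triangular matrix $S$ that depends only on the $v_j$.

LEMMA 4.4. *We have $\|I-S\|\le2$, and every row of $S$ has squared norm at most $\alpha$. If $\varphi_j=\langle u,v_j\rangle$ for all $j$, then $\|(I-S)^\top\varphi\|\le\|u\|$.*

PROOF. Let $r'=r-Z$. Then $\|w_{j+1}\|^2-\|w_j\|^2\le2r'_jr_j-r_j'^2$. Summing gives $\|r'\|\le2\|r\|$.

Next put $u_T=u$ and $u_{j-1}=u_j-\langle u_j,v_j\rangle v_j$. Unrolling (11) gives
$$\langle\varphi,(I-S)r\rangle=\langle u,w_{T+1}\rangle=\sum_jr_j\langle u_j,v_j\rangle .$$
Since $\|u_{j-1}\|^2\le\|u_j\|^2-\langle u_j,v_j\rangle^2$, the squared coefficients of the $r_j$ sum to at most $\|u\|^2$. This is the last assertion. The same calculation for $\langle v_j,w_j\rangle$ bounds row $j$. □

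PROOF (OF THEOREM 4.2). We first reduce to a finite class. Let $\mathcal F$ contain one concept for each labeling that $\mathcal C$ induces on the first half of the sample. By Sauer's lemma, $N=|\mathcal F|\le(m+1)^d$. Some $c'\in\mathcal F$ agrees with the target on all clean examples of that half. With probability $1-O(1/m)$, it then has error $O(d\ln m/m)$ [Blumer et al. 1989]. By (2), every coin rule satisfies
$$\mathcal E(h)\le\mathbf E_{(x,y)\sim P}\,\ell(c'(x),h(x),y)+O(d\ln m/m).$$
Identifying points that $\mathcal F$ does not distinguish makes the domain finite.

The second half of the sample is independent of $\mathcal F$. It therefore suffices to find a learner, using $m$ examples, such that for every $c\in\mathcal F$ and every law $P$,
$$\mathbf E\,\ell(c(x),h(x),y)\le O\bigl(\gamma(m)\ln m\,\ln(mN)/m\bigr). \tag{12}$$
Learners form a compact convex set of finite dimension, and the left-hand side is affine in the learner. By the minimax theorem, we may assume that $(c,P)$ is drawn from a known, finitely supported prior.

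Given $(c,P)$, let the training examples and a test example $(x,y)$ be independent with law $P$. Let $\mathcal H_t$ denote the first $t$ training examples. Define the following functions of $x$:
$$a_t=\mathbf E[c(x)\mid\mathcal H_t,x],\qquad b_t=\mathbf E[y\mid\mathcal H_t,x],\qquad s_t=a_t+b_t .$$
Put
$$\kappa_t=\mathbf E\,(c(x)-a_t)(y-b_t),\qquad \lambda_t=\mathbf E\bigl[|s_t|-2a_tb_t\bigr]=\tfrac12\mathbf E\bigl[|s_t|(2-|s_t|)+(a_t-b_t)^2\bigr]. \tag{13}$$
The Bayes rule after $t$ examples is the sign of $s_t$. Four times its expected loss is
$$V_t=2\,\mathbf E[c(x)y]-\mathbf E|s_t|=2\kappa_t-\lambda_t .$$
Since $s_t$ is a martingale, $V_t$ is nonincreasing.

Let $L=\lceil C_1\ln m\rceil$, where $C_1$ is a large constant, and let $T=\lfloor m/(2L+1)\rfloor$. Let $I_t$ be the conditional mutual information between $c$ and example $t+1$, given $\mathcal H_t$. These quantities sum to at most $\ln N$. We can therefore choose $0\le t_0<T$ such that $I_t\le\iota:=(\ln N)/T$ at all the times $t_i=t_0+iT$, $0\le i\le2L$.

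Let $\bar a_t$ be the posterior mean of the function $c$ given $\mathcal H_t$, and let $\hat a_t=\mathbf E[c(x)\mid\mathcal H_t,x,y]$. At the times $t_i$, Pinsker's inequality gives
$$\mathbf E(\hat a_t-a_t)^2+\mathbf E(a_t-\bar a_t(x))^2=\mathbf E(\hat a_t-\bar a_t(x))^2\le2\iota. \tag{14}$$

The following claim says that a large covariance $\kappa_t$ must show up, within the next $T$ examples, either in $\lambda$ or in the movement of the posterior means.

CLAIM 4.5. *Let $t=t_i$ and $t'=t_{i+1}$. Put $W_i=\mathbf E(a_{t'}-a_t)^2+\mathbf E(b_{t'}-b_t)^2$ and $R=\gamma(m)\ln(mN)/T$. For an absolute constant $C\ge1$,*
$$\kappa_t\le(\lambda_t+\lambda_{t'})/8+CW_i+CR .$$

PROOF (OF THE CLAIM). Write $W=W_i$ and $U=\{x:|s_t(x)|\le1\}$. Outside $U$ we have $1-b_t^2\le2|s_t|(2-|s_t|)$. By (13), (14) and Cauchy–Schwarz, the complement of $U$ contributes at most $\sqrt{8\iota\lambda_t}\le\lambda_t/16+32\iota$ to $\kappa_t$.

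Apply Lemma 4.3 to the conditional law $Q$ of $x$ given $\mathcal H_t$, and subtract posterior means. With $\gamma=\gamma(m)$, this gives a representation
$$c(x)-\bar a_t(x)=\langle u,v_x\rangle+e(x).$$
Here $v_x$ is determined by $\mathcal H_t$. For every value of $c$ we have $\|u\|=O(\gamma)$ and $T\,\mathbf E_Qe^2=O(\gamma^2)$, and hence also $\sup|e|=O(\gamma)$.

The variables $c$ and $x$ need not be independent. However, for $0\le F\le B$ the variational formula for relative entropy gives $\mathbf E_\nu F\le2\mathbf E_{\nu'}F+B\,\mathrm{KL}(\nu\|\nu')$. Apply this, given $\mathcal H_t$, to the joint law of $(c,x)$ and the product of its marginals. We obtain
$$T\,\mathbf E\,e(x)^2=O\bigl(\gamma^2(1+\ln N)\bigr). \tag{15}$$

Number the next $T$ examples $(x_j,y_j)$, $1\le j\le T$, and let $\mathbf 1_j$ indicate that $x_j\in U$. Let $\alpha=1/(C_2\ln m)$ for a large absolute constant $C_2$. Run (11) with
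$$v_j=\sqrt\alpha\,\mathbf 1_jv_{x_j},\qquad r_j=\mathbf 1_j\bigl(y_j-b_t(x_j)\bigr).$$
Put $\varphi_j=\mathbf 1_j(c(x_j)-\bar a_t(x_j))$. Since $y-b_t$ is orthogonal to all functions of $(\mathcal H_t,x)$, the contribution of $U$ to $\kappa_t$ is $\mathbf E\langle\varphi,r\rangle/T$.

Let $\mathcal G_j$ consist of $\mathcal H_t$, all of $x_1,\dots,x_T$, and $y_1,\dots,y_{j-1}$. Write $r=\beta+\xi$ with $\beta_j=\mathbf E[r_j\mid\mathcal G_j]$. By exchangeability, $(x_j,y_j)$ may play the role of the test example. Jensen's inequality and (14) then give
$$\mathbf E\beta_j^2\le W,\qquad \mathbf E\bigl(\mathbf E[\varphi_j\mid\mathcal H_{t'}]\bigr)^2\le\mathbf E(\hat a_{t'}-\bar a_t(x))^2\le W+4\iota. \tag{16}$$
We bound the expectations of the three terms in
$$\langle\varphi,r\rangle=\langle\varphi,(I-S)\beta\rangle+\langle(I-S)^\top\varphi,\xi\rangle+\langle\varphi,Z\rangle .$$

*First term.* The vector $(I-S)\beta$ is determined by $\mathcal H_{t'}$. By (16) and Lemma 4.4, the expectation is at most $2T(W+4\iota)$.

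*Second term.* Let $\psi=(I-S)^\top\varphi$. Lemma 4.4 and (15) give $\mathbf E\|\psi\|^2=O(\gamma^2\ln(mN))$. The vector $\psi$ is determined by $(\mathcal G_1,c)$, so we may replace $\xi_j$ by $\mathbf E[\xi_j\mid\mathcal G_j,c]$. By Pinsker's inequality and the chain rule for mutual information, the second moments of these conditional means sum to at most $2\ln N$. The expectation is thus $O(\gamma\ln(mN))=O(TR)$.

*Third term.* Put $f=\mathbf 1_U(a_t-\bar a_t)$. Then
$$\varphi_j=\bigl(f(x_j)-r_j\bigr)+\mathbf 1_j\bigl(c(x_j)+y_j-s_t(x_j)\bigr). \tag{17}$$

For the first part of (17), condition on $(c,P,\mathcal H_t)$ and work in $L_2$ of the marginal of $P$. Let $\bar r(x)=\mathbf E[r_j\mid x_j=x]$. Let $A$ be the operator with kernel $\alpha\mathbf 1_U(x)\mathbf 1_U(x')\langle v_x,v_{x'}\rangle$, so that $0\preceq A\preceq I$. The examples are independent and identically distributed. Taking expectations in (11) therefore shows that
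$$\mathbf E[Z_j\mid x_j,y_j]=(A_j\bar r)(x_j),\qquad A_j=I-(I-A)^{j-1}.$$
As $0\preceq A_j\preceq I$, we have $\langle f-\bar r,A_j\bar r\rangle\le\|f\|^2/4$. By (14), $\mathbf E[(f(x_j)-r_j)Z_j]\le\iota/2$.

The second part of (17) contributes $\mathbf E[Y_jZ_j]$, where $Y_j=\mathbf 1_j(s_{t+j-1}-s_t)(x_j)$. By Jensen's inequality,
$$\mathbf EY_j^2\le2W,\qquad \mathbf E|Y_j|\le\mathbf E\,\mathbf 1_U|s_{t'}-s_t|\le2\lambda_t+4\lambda_{t'}+4W .$$
For the last inequality, use (13) where $|s_{t'}|\le3/2$. On the rest of $U$ the difference is at least $1/2$, and so is at most twice its square.

Now write $Z=S\beta+S\xi$. By Cauchy–Schwarz, $\mathbf E\langle Y,S\beta\rangle=O(TW)$. Given $\mathcal G_1$, each $(S\xi)_j$ is a weighted sum of bounded martingale differences, and the squared weights sum to at most $\alpha$. Its second moment is at most $1$. By Azuma's inequality, it exceeds $1/32$ in absolute value with probability at most $m^{-2}$ if $C_2$ is large. Consequently,
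$$\mathbf E[Y_j(S\xi)_j]\le\frac{\mathbf E|Y_j|}{32}+\frac4m\le\frac{\lambda_t}{16}+\frac{\lambda_{t'}}8+\frac W8+\frac4m .$$
Adding the contributions, and using $\iota,1/m\le R$, proves the claim. □

We finish by showing that $V_m\le8CR$, which gives (12). Suppose not, and abbreviate the subscript $t_i$ to $i$. Then $V_i>8CR$ for all $i$, so $\lambda_i\le2\kappa_i$ and $CR\le\kappa_i/4$. The claim becomes
$$2\kappa_i\le\kappa_{i+1}+4CW_i. \tag{18}$$

For $l<l'$, the martingale property and (13) give
$$\mathbf E(s_{l'}-s_l)^2=\mathbf Es_{l'}^2-\mathbf Es_l^2\le2\mathbf E|s_{l'}|-2\mathbf E|s_l|+2\lambda_l=2(V_l-V_{l'}+\lambda_l)\le4\kappa_l .$$
The corresponding increment of $a-b$ has second moment at most $2\lambda_{l'}\le4\kappa_{l'}$. Hence $\sum_{l\le i<l'}W_i\le2(\kappa_l+\kappa_{l'})$. Summing (18) now yields
$$\sum_{l<i<l'}\kappa_i\le(8C+1)(\kappa_l+\kappa_{l'}).$$
Thus $\sum_{|i-L|\le j}\kappa_i$ grows by a factor of at least $1+1/(8C+1)$ at each step from $j=0$ to $j=L$. Every $\kappa_i$ lies in $[1/m,1]$, so this is impossible when $C_1$ is large. □

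### 4.2. A Lower Bound from Determinants

We say that $\mathcal C$ *mirrors* a $k\times k$ sign matrix $B$ if there are points $x_0,\dots,x_k$ with the following property. Every row of $B$, and its negative, is realized on $x_1,\dots,x_k$ by a concept, and all these concepts agree at $x_0$.

THEOREM 4.6. *Suppose that $\mathcal C$ mirrors a nonsingular $k\times k$ matrix $B$, with $k$ sufficiently large. Then, for all $m\le k/\ln(ek)$,*
$$\mathcal R_{\rm NA}(m)=\Omega\Bigl(\frac{|\det B|^{1/k}}{k\ln^4k}\Bigr).$$

PROOF. We make the labels almost uniform, with a small bias in a direction dual to the target. Moment matching then cancels most of the information in the sample.

It suffices to take $m=\lfloor k/\ln(ek)\rfloor$. Let $\Lambda=|\det B|^{1/k}\in[1,\sqrt k]$, and let $r$ be the number of singular values of $B$ that are at least $\Lambda/e$. From $\Lambda^k\le k^r(\Lambda/e)^{k-r}$ we get $r\ge m$.

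In a singular value decomposition of $B$, invert these $r$ values and replace the others by zero. Call the resulting matrix $\Psi$. Then $\|\Psi\|\le e/\Lambda$, and both $\Pi=B^\top\Psi$ and $B\Psi^\top$ are orthogonal projections of rank $r$. Denote the rows of $B$ and $\Psi$ by $b_i$ and $\psi_i$. The numbers $\langle b_i,\psi_i\rangle$ lie in $[0,1]$ and sum to $r$.

Put $K=\lceil3\log_2k\rceil$, $\zeta=\zeta_0/\ln^2k$ and $\tau_0=(\zeta\Lambda/e)\sqrt{k/m}$, where $\zeta_0>0$ is a small constant. Bernstein's inequality states that $|f'(0)|\le K\max_{[-1,1]}|f|$ for polynomials of degree at most $K$. By the Hahn–Banach theorem, the functional $f\mapsto f'(0)$ on these polynomials is represented by an odd signed measure of total variation at most $K$. Normalizing and rescaling it gives a random pair $(\xi,\tau)\in\{\pm1\}\times[-\tau_0,\tau_0]$, distributed like $(-\xi,-\tau)$, with
$$\mathbf E[\xi\tau]\ge\tau_0/K,\qquad \mathbf E[\xi\tau^q]=0\quad(2\le q\le K).$$

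Draw $i\in\{1,\dots,k\}$ uniformly and independently. The target is $\xi b_i$. Put $\mu=\xi\tau\langle b_i,\psi_i\rangle/k$ and
$$P(x_j,y)=\frac{\eta\,(1+\tau y\psi_{ij})}{k(1-\mu)}\qquad(1\le j\le k).$$
The remaining mass goes to $x_0$ with its true label. For large $k$ this is a distribution, because $|\tau\psi_{ij}|\le\zeta\sqrt{k/m}\le1$ and $|\mu|\le\tau_0/k\le\zeta/\sqrt m$. False labels have total probability exactly $\eta$. Let $(1-\eta)D_c$ be the correctly labeled part of $P$. Then
$$\frac{2\,\mathcal E(h)}\eta\ge2\mu-\frac1{k(1-\mu)}\sum_j(\xi b_{ij}+\tau\psi_{ij})\,h(x_j), \tag{19}$$
and
$$\mathbf E\mu=\mathbf E[\xi\tau]\,\frac r{k^2}=\Omega\Bigl(\frac{\zeta\Lambda}{k\ln^{3/2}k}\Bigr). \tag{20}$$

Suppose that $n$ examples differ from $x_0$, and denote them by $(x_{j_t},y_t)$. Their density with respect to the uniform law is
$$F=\prod_{t\le n}(1+\tau y_t\psi_{ij_t})=\sum_q\tau^qF_{i,q}.$$
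Let $p_\mu(n)$ be the binomial probability of this value of $n$, divided by $1-\mu$. For a vector-valued function of the $n$ examples, let $\|\cdot\|_*$ be its root mean square over uniform examples and a uniform coordinate. The expectation of the term subtracted in (19) is at most
$$\sum_n\bigl\|\mathbf E_{i,\xi,\tau}\bigl[p_\mu(n)(\xi b_i+\tau\psi_i)F\bigr]\bigr\|_* . \tag{21}$$

Put $H=\Psi\Psi^\top/k$. Under the uniform law, $F_{i,q}F_{i',q}$ has mean $\binom nq(H_{ii'})^q$. For $q\ge1$, the entrywise $q$th power of $H$ is a principal submatrix of its $q$th tensor power, so it has norm at most $\|H\|^q$. Since $\tau_0^2m\|H\|\le\zeta^2$, any fixed vectors $a_i$ satisfy
$$\tau_0^q\,\bigl\|\mathbf E_i[a_iF_{i,q}]\bigr\|_*\le\zeta^q\bigl(\mathbf E_i\|a_i\|_*^2/k\bigr)^{1/2}\qquad(q\ge1). \tag{22}$$

Split the coefficient of $F$ in (21) into three parts. In each part, the term $q=0$ vanishes by symmetry.

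- *The part $p_0\,\xi b_i$.* Apart from the factor $p_0(n)$, its linear term is $\mathbf E[\xi\tau]/k$ times a sum of $n$ randomly signed random columns of $\Pi$. This has norm $\mathbf E[\xi\tau]\sqrt{nr}/k^2\le\mathbf E\mu$. The terms $2\le q\le K$ vanish. By (22), the rest contribute at most $k^{-3}$.
- *The part $p_0\,\tau\psi_i$.* Here $\|\tau\psi_i\|_*\le\zeta/\sqrt m$, so (22) bounds the contribution by $2\zeta^2/\sqrt{mk}$.
- *The part $(p_\mu-p_0)(\xi b_i+\tau\psi_i)$.* The formula for the $\chi^2$-distance between binomial laws gives $\sum_n(p_\mu-p_0)^2/p_0=O(m\mu^2)$. By (22) and Cauchy–Schwarz in $n$, the contribution is $O(\zeta\sqrt m\,\tau_0/k^{3/2})=O(\zeta^2\Lambda/k)$.

By (20), if $\zeta_0$ is small and $k$ is large, then (21) is at most $\frac32\mathbf E\mu$. Hence (19) gives $\mathbf E\,\mathcal E(h)\ge\eta\,\mathbf E\mu/4$, which proves the theorem. □

COROLLARY 4.7. *Against the nonadaptive adversary, the sample size on average is $\tilde O(\Delta^{-2d/(d+1)})$ for every class of VC dimension $d\ge1$. It is $\tilde O(1/\Delta)$ for axis-parallel boxes of any fixed dimension, and $\tilde\Theta(\Delta^{-2q/(q+1)})$ for balls in $\mathbb R^q$, $q\ge2$.*

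PROOF. The upper bounds follow from (1), Fact 4.1 and Theorem 4.2.

For the lower bound put $\vartheta=1/2-1/(2q)$. By Fact 4.1, for every $n$ there is a $k\times k$ matrix $B$ of halfspaces with $k\le n$ and $|\det B|^{1/k}=\tilde\Omega(n^\vartheta)$. The same fact gives $|\det B|^{1/k}=\tilde O(k^\vartheta)$, so $k=\tilde\Omega(n)$. On a finite set, every halfspace and its complement can be imitated by large balls. Taking $x_0$ outside these finitely many balls shows that the class of balls mirrors $B$. Choose $n$ larger than $m$ by a suitable polylogarithmic factor. Theorem 4.6 then gives $\mathcal R_{\rm NA}(m)=\tilde\Omega(m^{\vartheta-1})$. □

In particular, discs in the plane need about $\Delta^{-4/3}$ examples. Axis-parallel rectangles need only about $\Delta^{-1}$, although their VC dimension is larger.

## 5. *Learning Unions of Intervals against the Three Adversaries*

THEOREM 5.1. *Let $j\ge2$ and $0<\epsilon<1/4$. The sample size on average for $\mathcal I_j$ is*
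$$\tilde\Theta(\Delta^{-2}),\qquad\tilde\Theta(\Delta^{-3/2}),\qquad\tilde\Theta(\Delta^{-1})$$
*against the strong adversary, the KL-adversary and the nonadaptive adversary, respectively.*

PROOF. The middle assertion follows from Theorems 3.2 and 3.3. For the other two lower bounds, take a point $x_0$ with a fixed label and points $x_1,x_2$ with independent uniform labels. We specify the masses of $x_1$ and $x_2$ under $(1-\eta)D$ and put the rest on $x_0$.

*The nonadaptive adversary.* The upper bound follows from Theorem 4.2 and Fact 4.1. For the lower bound we follow Cesa-Bianchi et al. [1999, Theorem 3.7]. Give $x_1$ mass $\eta$ and $x_2$ mass $1/m$, and spend all noise on the false label of $x_1$. The label of $x_1$ is then hidden, and $x_2$ is unseen with constant probability. Hence $\mathcal R_{\rm NA}(m)=\Omega(1/m)$.

*The strong adversary.* The upper bound is the argument of Blanc [2026]. Run Phase 1 with the whole sample as one block, and output $g(\mu)$. Its empirical excess is nonpositive by (6). Its expected excess is at most $O(m^{-1/2})$ by (23) in the Appendix.

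For the lower bound, give $x_1$ mass $\eta+\tau$ and $x_2$ mass $\eta$. This is possible for small $\tau$ because $\eta_{\rm rand}<1/3$. Each position has a *type*: it is clean at $x_0$, clean at $x_1$, clean at $x_2$, or noisy. Let $Q_\tau$ be the law of the sequence of types, and put $F=dQ_0/dQ_\tau$.

Under both $Q_0$ and $Q_\tau$, $\ln F$ is a sum of $m$ independent terms of size $O(\tau)$ and mean $O(\tau^2)$. Take $\tau$ to be a small constant multiple of $(m\ln m)^{-1/2}$. Hoeffding's inequality gives $\Pr\{F>2\}\le1/m$ under both laws.

After seeing the types, the adversary attacks $x_1$ with probability $\min(F/2,1)$, and attacks $x_2$ otherwise. It fills every noisy position with the attacked point and its false label.

Exchanging the noisy type with the type of the attacked point, while flipping the true label of that point, leaves the sample unchanged. For an attack on $x_2$, this exchange preserves both $Q_\tau$ and $F$. For an attack on $x_1$, the measure on type sequences is $Q_0/2$ up to total mass $1/m$, and the exchange preserves $Q_0$. Thus, up to $O(1/m)$, each attack has probability $1/2$, and the learner misclassifies the attacked point with probability $1/2$. Therefore
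$$(1-\eta)\,\mathbf E\,\mathrm{err}(h)\ge\frac{\eta+\tau}4+\frac\eta4-O(1/m),$$
and so $\mathcal R_{\rm S}(m)=\Omega((m\ln m)^{-1/2})$. □

## 6. *Summary*

Table I collects the results. The first entry for the strong adversary is from Cesa-Bianchi et al. [1999], for $d\ge3$ and small $\epsilon,\delta$. The second follows from the method of Blanc [2026].

TABLE I. SAMPLE SIZE FOR RANDOMIZED HYPOTHESES AS $\Delta\to0$

| Criterion and class | Strong | KL | Nonadaptive |
|---|---|---|---|
| PAC, every nontrivial VC class | $\Omega(d\epsilon/\Delta^2)$ | $(1+o(1))\,m^*$ | $(1+o(1))\,m^*$ |
| On average, every VC class | $O(\Delta^{-2})$ | $O(\Delta^{-2+1/(d+1)})$ | $\tilde O(\Delta^{-2+2/(d+1)})$ |
| On average, $\mathcal I_j$, $j\ge2$, $\epsilon<1/4$ | $\tilde\Theta(\Delta^{-2})$ | $\tilde\Theta(\Delta^{-3/2})$ | $\tilde\Theta(\Delta^{-1})$ |
| On average, balls in $\mathbb R^{d-1}$, $d\ge3$ | | $\tilde\Omega(\Delta^{-2+2/d})$ | $\tilde\Theta(\Delta^{-2+2/d})$ |

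Several questions remain.

- The convergence in Theorem 3.6 is not uniform over classes. We have not determined how small $\Delta$ must be, in terms of $d$, for the leading term to dominate.
- For learning on average against the KL-adversary, the table shows that the worst exponent in dimension $d$ is $2-\Theta(1/d)$. We do not know whether it equals $2-1/(d+1)$.
- MID-RULE uses the order of the examples. Our upper bounds for the KL-adversary therefore say nothing about learners that ignore this order. In particular, they do not settle the companion question of Cesa-Bianchi et al. [1999] about the minimum disagreement strategy.

## *Appendix A. Some Probabilistic and Geometric Relations*

LEMMA A.1. *Let a class of functions be bounded by $4$ and have $u$-covers in $L_2(Q)$ of size $\exp(O(u^{-p}))$, uniformly in $Q$, where $0<p<2$. Let $P_T$ be the empirical measure of $T\le m$ independent draws from $P$. For every fixed $\theta>0$, with probability at least $1-m^{-2}$, all functions in the class satisfy*
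$$|P_Tf-Pf|\le\theta\,Pf^2+O\bigl(T^{-2/(2+p)}+(\ln m)/T\bigr).$$

PROOF. Let $S_r$ be the supremum of $|P_Tf-Pf|$ subject to $Pf^2\le r^2$. The local maximal inequality of van der Vaart and Wellner [2011, Theorem 2.1] gives
$$\mathbf ES_r=O\bigl(r^{1-p/2}T^{-1/2}+r^{-p}/T\bigr). \tag{23}$$
Talagrand's inequality [Bousquet 2002] gives $S_r\le2\mathbf ES_r+O(r\sqrt{u/T}+u/T)$ with probability at least $1-e^{-u}$.

Put $r_0^2=T^{-2/(2+p)}+(\ln m)/T$, and let $u$ be a large multiple of $\ln m$. A union bound over $O(\ln m)$ radii $r=2^jr_0$, $j\ge0$, gives $S_r=O(rr_0)$ for all of them. Hence $|P_Tf-Pf|=O(r_0\sqrt{Pf^2}+r_0^2)$, which is at most $\theta Pf^2+O(r_0^2)$. □

LEMMA A.2. *For each $m$, let $M$ be a sum of $m$ uniformly bounded martingale differences, with total conditional variance $V$, and let $A$ be an event. Suppose that $(V/m-v)\mathbf 1_A\to0$ in probability, where $v>0$. Then, for every $z$,*
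$$\limsup\,\Pr\{A\text{ and }M\ge z\sqrt{vm}\}\le1-\Phi(z).$$

PROOF. Continue the martingale beyond time $m$ with independent fair signs. Let $M'$ be its value when the accumulated conditional variance first reaches $vm$. By the martingale central limit theorem [Hall and Heyde 1980, Corollary 3.1], $M'/\sqrt{vm}$ is asymptotically standard normal.

The difference $M-M'$ is a martingale sum with total conditional variance at most $|V-vm|+O(1)$. Fix $\beta>0$, and stop this sum before its conditional variance exceeds $2\beta^3m$. For large $m$, Chebyshev's inequality gives
$$\Pr\bigl\{|M-M'|>\beta\sqrt m\ \text{ and }\ |V-vm|\le\beta^3m\bigr\}\le2\beta .$$
Let $m\to\infty$ and then $\beta\to0$. □

PROOF OF LEMMA 4.3. Let $\mathcal K$ be the compact convex set of positive semidefinite matrices indexed by the domain, with diagonal entries at most $1$. These are the Gram matrices of the admissible families $(v_x)$. For $K\in\mathcal K$ write $K[w]=\sum_{x,x'}Q(x)Q(x')K_{xx'}w(x)w(x')$. Quadratic duality gives
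$$\min_u\Bigl(\|u\|^2+T\|f-\langle u,v\rangle\|_Q^2\Bigr)=\max_w\Bigl(2\langle f,w\rangle_Q-\|w\|_Q^2/T-K[w]\Bigr).$$
By the minimax theorem, it suffices to show the following for every distribution $\pi$ on $\mathcal F$ and every family of functions $(w_f)$:
$$\mathbf E_\pi\langle f,w_f\rangle_Q\le3\gamma(T)\sqrt{A_1+A_2},\qquad A_1=\mathbf E_\pi\|w_f\|_Q^2/T,\quad A_2=\max_{K\in\mathcal K}\mathbf E_\pi K[w_f]. \tag{24}$$
Indeed, $6\gamma\sqrt A-A\le9\gamma^2$ for all $A\ge0$.

Regard $w(x)=(w_f(x))_f$ as a vector in $L_2(\pi)$. Draw $x_1,\dots,x_T$ independently from $Q$. Factor $f(x_i)=\langle u_f,v_i\rangle$ with $\|u_f\|\le\gamma(T)$ and $\|v_i\|\le1$. By Cauchy–Schwarz,
$$\mathbf E_\pi\frac1T\sum_if(x_i)w_f(x_i)\le\frac{\gamma(T)}T\Bigl(\sum_{i,j}\langle w(x_i),w(x_j)\rangle\langle v_i,v_j\rangle\Bigr)^{1/2}.$$

The positive semidefinite Grothendieck inequality [see Pisier 2012] bounds the double sum by $\pi/2$ times its maximum over scalar signs $v_i=\pm1$. The right-hand side is therefore at most
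$$\gamma(T)\sqrt{\pi/2}\ \sup_{\|z\|\le1}\frac1T\sum_i|\langle z,w(x_i)\rangle| .$$
By symmetrization and contraction, the supremum has expectation at most
$$\sup_{\|z\|\le1}\mathbf E_Q|\langle z,w(x)\rangle|+2\sqrt{A_1}\le\sqrt{A_2}+2\sqrt{A_1}.$$
The last step uses the matrices $K=\chi\chi^\top$ for sign functions $\chi$. Since $\sqrt{5\pi/2}<3$, taking expectations proves (24). □
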